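# The price of negative travel times in distributionally robust routing with time windows

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhang, Baldacci, Sim and Tang evaluate a route with hard time windows by its worst-case essential riskiness index over all distributions with given mean and covariance. Their service starting time is derived for nonnegative travel times, but their ambiguity set also admits negative ones. We ask when the worst case uses negative travel times, and how much of the index is due to them.

For a finite index and any positive definite covariance matrix, we characterize when the sign restriction is irrelevant. We then consider routes with $m\to\infty$ arcs, comparable means, slowly varying variances, slowly varying slacks of order $D=o(m)$, and uncorrelated or nonnegative moving-average fluctuations. Here the two indices obey the same explicit law, with standard deviations multiplied by $\pi^{-1}\ln m$ without the restriction and by $\pi^{-1}\ln(m/D)$ with it. On such routes the semidefinite model demands asymptotically twice the slack that is needed.

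For uncorrelated times with variances proportional to the means and positive slacks, we determine the restricted index, truncated at the smallest slack, within an absolute constant factor on routes of any length. Finally, we give $n$-node instances on which the semidefinite model selects a route whose restricted index is $\Omega(\ln^2 n)$ times the optimum.

**Keywords** Vehicle routing · Time windows · Essential riskiness index · Distributionally robust optimization · Rademacher–Menshov inequality

**Mathematics Subject Classification** 90C15 · 90C22 · 90B06 · 60E15

## 1 Introduction

In routing with hard time windows, a vehicle that arrives early must wait. The delay at a customer is therefore a maximum of partial sums of travel times, one for each place where the vehicle may last have waited. Jaillet et al. [7] measure deadline risk by a riskiness index suited to affine delays. Zhang et al. [17] introduce the essential riskiness index, which also accommodates such maxima. They show that its worst case under given means and covariances is the value of a semidefinite program. A related index under Wasserstein ambiguity is studied in [18].

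The semidefinite program allows travel times to take any real value. With nonnegative support, moment problems of this kind become completely positive programs [13] and are NP-hard in general [5]. Scarf [16] solves the univariate case. In appointment scheduling, Kong et al. [8] relax the copositive model and assess the relaxation numerically. Mak et al. [9] and Padmanabhan et al. [14] obtain tractable models by leaving all or some correlations unspecified. For unrestricted support, Mishra et al. [11] and Ahipaşaoğlu et al. [1] analyze the worst-case expected maximum of correlated variables.

A second line of work concerns partial sums of $m$ uncorrelated variables of unit variance. Rademacher [15] and Menshov [10] show that their maximum is at most of order $\sqrt m\ln m$ in mean square, and that this order is attained. The leading constant is $1/\pi$. The lower bound is recorded in [3], where it is attributed to Chobanyan, Levental and Salehi, and the upper bound follows from a Toeplitz factorization [4,6]. Narayanan [12] attains the same order with pairwise independent signs, so a lower bound on the variables does not change the order. We know of no earlier determination of its effect on the constant or on the risk of missing a deadline.

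Our question comes from two statements in [17]. Proposition 2 of that paper assumes nonnegative travel times, while the ambiguity set of its Theorem 1 does not. *Does the worst case send the vehicle backwards in time, and what does this cost?* We obtain the following answers.

– We characterize when a finite index is unchanged by the sign restriction. For uncorrelated times, every worst-case scenario is fast up to one node and slow afterwards. This yields a sufficient condition with the best possible constant.

– On long routes with slowly varying data, we find both indices to leading order. Nonnegativity halves the slack needed for a finite index. In particular, for nonnegative uncorrelated variables with a fixed common mean and variance, the sharp constant for the expected maximum of centered partial sums is $1/(2\pi)$.

– For uncorrelated times with variances proportional to the means, we estimate the restricted index, truncated at the smallest slack, within an absolute factor. The estimate uses one semidefinite program on a thinned set of time windows.

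– For uncorrelated times, under a bound on the variances, the two truncated indices differ by a factor $O(\ln^2 m)$. This order is attained, and it can be lost in the choice of route.

Section 2 defines the two indices and Sect. 3 describes the worst case. Section 4 treats long routes, Sect. 5 treats thinning, and Sect. 6 treats route selection. Section 7 concludes, and the appendix contains the proofs.

**Notation** A prime denotes transposition, $e_j$ is the $j$th unit vector, $\mathbf 1$ is the vector of ones, and $y^+=\max\{y,0\}$. Vector inequalities are componentwise. We set $\min\emptyset=\infty$ and write $f\sim g$ when $f/g\to1$.

## 2 A model with and without the sign restriction

Fix a route and a node $l$, other than the origin, with deadline $\bar\tau$. We assume that every node other than the origin has a positive earliest time. If not, the arcs between consecutive waiting places can be treated as one arc, so that a problem with deadlines only has $m=1$ below.

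Number the nodes backwards, with $l$ as node $0$ and the origin as node $m$. Let $\tau_k$ be the earliest time at node $k$, and let $z_j$ be the service and travel time from node $j$ to node $j-1$. Service at $l$ starts at
$$\max_{0\le k\le m}(\tau_k+z_1+\dots+z_k).$$
The vector $z$ has mean $\mu>0$ and positive definite covariance matrix $\Sigma$. Put
$$u=z-\mu,\qquad S_k=\sum_{j\le k}u_j,\qquad x_k=\sum_{j\le k}\mu_j,\qquad d_k=\bar\tau-\tau_k-x_k .$$
We call $d_k$ the *slack* of node $k$. The delay at $l$ is $\max\{\xi,-d_0\}$, where
$$\xi=\max_{1\le k\le m}(S_k-d_k).$$

Let $\mathbb F$ be the set of distributions of $z$ with the given moments. Let $\mathbb F_+$ be the subset on which $z\ge0$, assumed nonempty. When all arcs of the network are uncorrelated, $\mathbb F_+$ is nonempty, and restricting the signs of the other arcs has no further effect.

**Definition 1** The *unrestricted index* is
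$$\rho=\min\Big\{\alpha\ge0\ \Big|\ \sup_{\mathbb P\in\mathbb F}\mathbb E_{\mathbb P}\max\{\xi,-\alpha\}\le0\Big\}.$$
The *restricted index* $\rho_+\le\rho$ is defined in the same way with $\mathbb F_+$.

Including the constant $-d_0$ in the delay leaves an index unchanged if it is at most the window width $d_0$, and makes it infinite otherwise. We therefore omit this constant.

Write $\varrho$ for either index, with suprema taken over the corresponding set. For $\alpha\ge0$,
$$\varrho\le\alpha\iff\sup\mathbb E(\xi+\alpha)^+\le\alpha,\qquad\text{and hence}\qquad\varrho\ge\sup\mathbb E\,\xi^+. \tag{1}$$
We also use repeatedly that
$$(y-c)^+\le y^2/(4c)\qquad(y\in\mathbb R,\ c>0). \tag{2}$$

## 3 The worst-case distribution

The following lemma is essentially the solution of the cross moment model in [1,11]. We prove it because we need the identities (3) and (4).

**Lemma 1** *Let $a_0,\dots,a_m\in\mathbb R^m$ be affinely independent, let $c\in\mathbb R^{m+1}$, and put $f(u)=\max_k(a_k'u-c_k)$. Let $\Phi$ be the supremum of $\mathbb Ef(u)$ over distributions with mean $0$ and covariance $\Sigma$. For a probability vector $p$, put*
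$$q=\sum_kp_ka_k,\qquad g_k=a_k-q,\qquad C=\sum_kp_kg_kg_k'.$$
*There are $p>0$, a positive definite matrix $A$ and a number $\phi$ such that, with $\omega=\operatorname{tr}(AC)$,*
$$ACA=\Sigma,\qquad g_k'Ag_k+\omega=2(c_k+\phi)\quad(0\le k\le m). \tag{3}$$
*For any such triple, $\Phi=\phi$. With $u^k=Ag_k$, every distribution with these moments satisfies*
$$\Phi-\mathbb Ef(u)=\tfrac12\,\mathbb E\min_k\,(u-u^k)'A^{-1}(u-u^k). \tag{4}$$
*The unique maximizing distribution has mass $p_k$ at $u^k$, and only the $k$th piece of $f$ is maximal at $u^k$.*

*Proof* Given in Appendix A.1. □

When $\rho<\infty$, we apply the lemma with
$$a_0=0,\quad c_0=\rho,\qquad a_k=e_1+\dots+e_k,\quad c_k=d_k\quad(1\le k\le m).$$
We call $\mu+u^0,\dots,\mu+u^m$ the *worst-case scenarios*.

**Theorem 1** *Suppose that $\rho<\infty$. Then $\rho_+=\rho$ if and only if all worst-case scenarios are nonnegative. Moreover:*

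i) *Equality holds if $\mu_j\ge4\max_kc_k$ for all $j$. The constant $4$ cannot be lowered.*

ii) *Equality fails unless $\tau_m<\tau_{m-1}<\dots<\tau_1$.*

*Proof* Given in Appendix A.2. □

Part ii) applies however small the variances are. Without correlation, the scenarios have a rigid shape.

**Theorem 2** *Suppose that $\Sigma$ is diagonal and $\rho<\infty$. For every arc $j$,*
$$-2c_{j-1}\le u_j^{j-1}\le\dots\le u_j^0\le0\le u_j^m\le\dots\le u_j^j .$$
*Hence $\rho_+=\rho$ whenever $\mu_1\ge2\rho$ and $\mu_j\ge2d_{j-1}$ for $2\le j\le m$. For $m=1$ this condition is also necessary.*

*Proof* Given in Appendix A.3. □

In scenario $k\ge1$, no arc before node $k$ is slower than its mean, and no arc after it is faster. The early gains are lost by waiting at node $k$, and their role is to cancel the correlation created by the later delays.

*Example 1* Let $m=2$, $\Sigma=96I$ and $d_1=d_2=9$. The equations (3) hold with $c_0=9$, $\phi=0$,
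$$p=\left(\tfrac38,\tfrac14,\tfrac38\right),\qquad A=\begin{pmatrix}24&-8\\-8&24\end{pmatrix}.$$
Thus $\rho=9$, and the deviations are $u^0=(-12,-4)'$, $u^1=(12,-12)'$ and $u^2=(4,12)'$. The sign restriction is irrelevant exactly when both means are at least $12$.

The formulation in [17] has one more source of conservatism. Its service starting time includes pieces for nodes visited *after* $l$. These are redundant when $z\ge0$, but the worst case always uses them.

**Proposition 1** *Let $F_l$ be the index assigned to $l$ by Problem (10) of [17] under the cross moment ambiguity set. If $l$ is the destination, then $F_l=\rho$ when $\rho\le d_0$, and $F_l=\infty$ otherwise. If $l$ is not the destination and $\rho<\infty$, then $F_l>\rho$.*

*Proof* Given in Appendix A.4. □

These extra pieces disappear if the difference $s^l-s^k$ of path vectors in [17] is replaced by its positive part. The gap between $\rho$ and $\rho_+$ remains after this repair.

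## 4 Long routes

We consider a sequence of routes with $m\to\infty$ and a slack scale $D=D_m>0$.

**Assumption 1** There are constants $0<\mu_-\le\mu_+$, an integer $W\ge0$, and positive continuous functions $\sigma(\cdot)$ and $d(\cdot)$ on $[0,1]$, all independent of $m$, such that
$$\mu_-\le\mu_j\le\mu_+,\qquad d_j=D\,d(j/m),\qquad\Sigma=G\operatorname{diag}\big(\sigma(j/m)^2\big)G'.$$
The matrix $G$ is nonsingular and entrywise nonnegative, its columns sum to one, and $G_{ij}=0$ for $|i-j|>W$.

The choice $G=I$ gives uncorrelated times. Other choices spread each source of delay over neighboring arcs. Put $d_*=\min_xd(x)$ and
$$\Psi(y)=\frac14\int_0^1\frac{\sigma(x)^2}{d(x)-y}\,dx\quad(y<d_*),\qquad t_*=\Big(\sup_{0<y<d_*}\frac{y}{\Psi(y)}\Big)^{1/2}.$$

**Theorem 3** *Under Assumption 1, let $(\varrho,\Lambda)$ be either*
$$\Big(\rho,\ \frac1\pi\ln m\Big)\qquad\text{or}\qquad\Big(\rho_+,\ \frac1\pi\ln\frac mD\Big).$$
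*Suppose that $\Lambda\to\infty$ and $t_m:=\Lambda\sqrt m/D\to t\in[0,\infty)$.*

i) *If $t=0$, then $\varrho\sim\Lambda^2m\,\Psi(0)/D$.*

ii) *If $0<t<t_*$, then $\varrho/D$ tends to the smallest root in $(0,d_*)$ of $t^2\Psi(y)=y$.*

iii) *If $t>t_*$, then $\sup\mathbb E\xi>0$, and hence $\varrho=\infty$, for all large $m$.*

*Proof* Given in Appendix A.5. □

With deadlines only, the unrestricted index is the variance divided by four times the slack [17, Theorem 2]. Part i) is the analogue for time windows, since it can be written as
$$\varrho\sim\Lambda^2\sum_j\frac{\sigma(j/m)^2}{4d_j}.$$
The number inside the logarithm counts the waiting places that can be exploited separately. With nonnegative times, a stretch of $o(D)$ arcs can gain only $o(D)$ time, so its nodes act as one.

**Corollary 1** *Suppose that Assumption 1 holds.*

i) *Let $D^*$ and $D_+^*$ be the infima of the scales $D$ for which $\rho$ and $\rho_+$, respectively, are finite. Then*
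$$D^*\sim\frac{\sqrt m\ln m}{\pi t_*},\qquad D^*_+\sim\frac{\sqrt m\ln m}{2\pi t_*}.$$

ii) *If $D=m^\beta$ with $1/2<\beta<1$, then $\rho_+/\rho\to(1-\beta)^2$.*

iii) *If $\Sigma=\sigma^2I$ for a constant $\sigma$, then*
$$\sup_{\mathbb F}\mathbb E\max_{1\le k\le m}S_k\sim\frac\sigma\pi\sqrt m\ln m,\qquad\sup_{\mathbb F_+}\mathbb E\max_{1\le k\le m}S_k\sim\frac\sigma{2\pi}\sqrt m\ln m .$$

*Proof* For $D=s\sqrt m\ln m$, the two values of $t$ are $1/(\pi s)$ and $1/(2\pi s)$. Both indices are nonincreasing in $D$, which gives i). In ii), both models have $t=0$. For iii), take $d(\cdot)\equiv1$, so that $t_*=1/\sigma$ and $\xi=\max_kS_k-D$. A finite index implies $\sup\mathbb E\xi\le0$, and Theorem 3 iii) gives the opposite bound. □

## 5 Thinning the time windows

We now allow any length and arbitrary positive slacks. Let $\Sigma=\operatorname{diag}(\sigma_j^2)$ and $\delta=\min_{1\le k\le m}d_k>0$. Define
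$$\underline d_j=\min_{k\ge j}d_k,\qquad\hat d_j=\max\{\sigma_j^2/\mu_j,\ \underline d_j\},\qquad H=\sum_{j=1}^m\sigma_j^2/\hat d_j .$$

**Algorithm 1** (Thinning)

1. Set $\mathcal K=\emptyset$, and examine the nodes $1,\dots,m$ in order of nondecreasing slack.
2. Add node $k$ to $\mathcal K$ if $|x_k-x_i|\ge2d_k$ for all $i\in\mathcal K\cup\{0\}$.
3. When all nodes have been examined, return the unrestricted index $\rho_{\mathcal K}$ of $\max_{k\in\mathcal K}(S_k-d_k)$. If $\mathcal K$ is empty, return $0$.

Step 2 is a greedy selection of Vitali type. Step 3 is the semidefinite program of [17] for a shorter route with merged arcs.

**Theorem 4** *Suppose that $\Sigma=\kappa\operatorname{diag}(\mu)$ for some $\kappa>0$, and that $\delta>0$. Then*
$$\tfrac1{12}\min\{\rho_{\mathcal K}+H,\ \delta\}\le\min\{\rho_+,\ \delta\}\le2116\min\{\rho_{\mathcal K}+H,\ \delta\}.$$

*Proof* Given in Appendix A.6. □

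The variance assumption holds, for example, for the moments of independent gamma travel times with a common scale. We have not optimized the constants.

## 6 Consequences for route selection

Put
$$\gamma_m=\sum_{i=0}^{m-1}16^{-i}\binom{2i}{i}^2\le1+\frac{1+\ln m}{\pi}.$$

**Theorem 5**

i) *If $\Sigma$ is diagonal, $\delta>0$ and $\sigma_j^2\le\mu_j\underline d_j$ for all $j$, then*
$$\min\{\rho,\delta\}\le43\,\gamma_m^2\min\{\rho_+,\delta\}.$$
*The order $\ln^2m$ of this factor cannot be improved.*

ii) *There are $n$-node instances with uncorrelated travel times on which the unique optimal route of Problem (11) of [17] has a restricted index $\Omega(\ln^2n)$ times that of another feasible route.*

*Proof* Given in Appendix A.7. □

## 7 Conclusions and future research

For uncorrelated times, the sign restriction is irrelevant when each arc is long relative to the adjacent slack. On the long routes of Sect. 4, it halves the slack required for feasibility and can lower the index by an unbounded factor.

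The limits in Theorem 3 involve logarithms, and we make no claim about their numerical accuracy on short routes. For those, Theorem 1 provides an exact test. We leave open whether a constant-factor estimate like Theorem 4 holds for every diagonal covariance matrix.

## A Proofs of analytical results

### A.1 Proof of Lemma 1

Let $M(p)=\Sigma^{1/2}C(p)\Sigma^{1/2}$, and let $p$ maximize $\operatorname{tr}M(p)^{1/2}-c'p$ over the simplex.

We first show that $p>0$. Otherwise $M(p)$ is singular. Let $\bar p$ be uniform, so that $M(\bar p)\succeq\lambda I$ for some $\lambda>0$. The map $C(p)=\sum_kp_ka_ka_k'-qq'$ is concave in the semidefinite order, so
$$M\big((1-\epsilon)p+\epsilon\bar p\big)\succeq(1-\epsilon)M(p)+\epsilon\lambda I .$$
A zero eigenvalue then gains at least $\sqrt{\epsilon\lambda}$ in the objective, while all other terms lose $O(\epsilon)$. This contradicts optimality.

Put $A=\Sigma^{1/2}M(p)^{-1/2}\Sigma^{1/2}$, so that $ACA=\Sigma$. In a direction $\dot p$ with $\sum_k\dot p_k=0$, the derivative of $C$ is $\sum_k\dot p_kg_kg_k'$. The derivative of $\operatorname{tr}M^{1/2}$ is therefore $\frac12\sum_k\dot p_kg_k'Ag_k$. By stationarity, $\frac12g_k'Ag_k-c_k$ does not depend on $k$, which gives (3).

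Now take any solution of (3) with $p>0$ and $A$ positive definite, and write $\|v\|^2=v'A^{-1}v$. Completing the square gives
$$a_k'u-c_k=\phi-\tfrac12\omega+q'u+\tfrac12\|u\|^2-\tfrac12\|u-u^k\|^2 .$$
Maximize over $k$ and take expectations. Since $\mathbb E\|u\|^2=\operatorname{tr}(A^{-1}\Sigma)=\omega$, we obtain (4) with $\phi$ in place of $\Phi$.

The distribution with mass $p_k$ at $u^k$ has mean $0$ and covariance $ACA=\Sigma$, so $\Phi=\phi$. By (4), every maximizer is supported on the points $u^k$. They are affinely independent, so the mean determines their weights. The last assertion of the lemma follows from the displayed identity. □

### A.2 Proof of Theorem 1

Let $\Phi(\alpha)$ be the value in Lemma 1 when $c_0=\alpha$, and let $\Phi_+(\alpha)$ be its analogue over $\mathbb F_+$. Both are nonincreasing and 1-Lipschitz. By (3) with $k=0$, we have $\Phi(0)>0$. Hence $\rho>0$ and $\Phi(\rho)=0$.

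We record one consequence of the lemma. If $\Phi(\alpha)=0$ and $\alpha'<\alpha$, then the maximizing distribution for $\alpha$ satisfies
$$\mathbb E\max\{\xi,-\alpha'\}\ge p_0(\alpha-\alpha')>0. \tag{5}$$
Thus $\Phi(\alpha)=0$ implies $\rho=\alpha$. If all scenarios are nonnegative, (5) also gives $\rho_+=\rho$.

Suppose instead that $\mu+u^k$ is at distance $\Delta>0$ from the nonnegative orthant, in the norm of A.1. If $\Phi_+(\rho)=0$, then (4) gives a sequence of distributions in $\mathbb F_+$ with $\mathbb E\|u-u^K\|^2\to0$, where $u^K$ is a nearest atom to $u$. Hence $\mathbb Eu^K\to0$, and affine independence forces $\mathbb P(K=k)\to p_k>0$. This contradicts $\mathbb E\|u-u^K\|^2\ge\Delta^2\,\mathbb P(K=k)$. So $\Phi_+(\rho)<0$, and $\rho_+<\rho$.

i) By (3), $g_k'Ag_k\le2c_k$. The Cauchy–Schwarz inequality gives
$$u_j^k=(g_j-g_{j-1})'Ag_k\ge-4\max_ic_i .$$

For sharpness, take $m=2$, $p_1=p_2=\epsilon$ and
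$$v_1=(1,\epsilon)',\qquad v_2=(-1,\epsilon)',\qquad v_0=\big(0,-2\epsilon^2/(1-2\epsilon)\big)'.$$
Since $\sum_kp_kv_k=0$, there is a nonsingular matrix $V$ with $Vg_k=v_k$. Put $A=V'V$, and define $\Sigma$ and $c$ by (3) with $\phi=0$. Then $\rho=c_0$ and $u_2^1=(v_2-v_1)'v_1=-2$. As $\epsilon\to0$, we have $\max_kc_k\to1/2$ and $\Sigma\to0$. For fixed $\mu_1=\mu_2<2$ and small $\epsilon$, the set $\mathbb F_+$ is therefore nonempty and equality fails.

ii) Let $j\ge2$. At $u^{j-1}$, piece $j-1$ strictly exceeds piece $j$. This says that $\mu_j+u_j^{j-1}<\tau_{j-1}-\tau_j$. □

### A.3 Proof of Theorem 2

Set $e_0=e_{m+1}=0$ and $r_k=e_k-e_{k+1}$ for $0\le k\le m$. Then $\sum_kr_k=0$ and $r_k'g_i=1_{\{i=k\}}-p_k$. The matrix $L=\sum_kr_kr_k'/p_k$ therefore satisfies
$$Lg_i=r_i/p_i,\qquad LC=\sum_ir_ia_i'=I .$$
Put $J=\Sigma^{-1/2}L\Sigma^{-1/2}=M(p)^{-1}$. The formula for $A$ in A.1 becomes
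$$A=\Sigma^{1/2}J^{1/2}\Sigma^{1/2}=QL,\qquad Q=\Sigma^{1/2}J^{-1/2}\Sigma^{-1/2}.$$

We next use the standard argument for square roots of M-matrices (see [2]). Since $\Sigma$ is diagonal, the positive definite matrix $J$ has nonpositive off-diagonal entries. For large $s$ we can write $J=s(I-Z)$, where $Z$ is entrywise nonnegative with spectral radius below one. All nonconstant Taylor coefficients of $(1-y)^{1/2}$ are negative, and all coefficients of $(1-y)^{-1/2}$ are positive. Hence $A_{jk}\le0$ for $j\ne k$, and $Q$ is entrywise nonnegative.

It follows that
$$u^0=-Qe_1/p_0\le0,\qquad u^m=Qe_m/p_m\ge0,\qquad u_j^k-u_j^{k-1}=A_{jk}\le0\quad(k\ne j).$$
This proves every inequality of the theorem except the first.

We also have $A\mathbf 1=u^m-u^0\ge0$. Together with the signs of the off-diagonal entries, this gives $\mathbf 1_X'A\mathbf 1_Y\ge0$ for the indicator vectors of any sets $X\subseteq Y$. By (3) with $\phi=0$,
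$$2c_k=\sum_ip_i(a_k-a_i)'A(a_k-a_i),\qquad u^k=\sum_ip_iA(a_k-a_i).$$
Taking $k=j-1$ and using $a_j=a_{j-1}+e_j$, we obtain
$$2c_{j-1}+u_j^{j-1}=\sum_ip_i\,(a_j-a_i)'A(a_{j-1}-a_i).$$
Up to a common sign, $a_j-a_i$ and $a_{j-1}-a_i$ are indicator vectors of nested sets. Every term is therefore nonnegative. When $m=1$, both terms vanish. Theorem 1 now gives the remaining assertions. □

### A.4 Proof of Proposition 1

A distribution of a subvector with the prescribed moments extends to all arcs: add independent noise with the residual covariance to the linear regression on the subvector. Arcs that do not occur in the delay can thus be ignored, which proves the first assertion.

Now suppose that the route leaves $l$ along an arc with time $z_0=\mu_0+u_0$. The delay in [17] then contains the piece $-u_0-(\mu_0+\bar\tau)$. Its gradient and $a_0,\dots,a_m$ are affinely independent in $\mathbb R^{m+1}$.

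Let $\Phi^\circ(s)$ be the value in Lemma 1 for the original pieces, with $c_0=\rho$, together with the piece $-u_0-s$. By the extension property, $\Phi^\circ(s)\ge\Phi(\rho)=0$ for all $s$. The new piece is maximal with positive probability under the maximizer for $s+1$. Hence $\Phi^\circ(s)>\Phi^\circ(s+1)\ge0$.

Taking $s=\mu_0+\bar\tau$ shows that $\alpha=\rho$ violates the constraint defining $F_l$. The left side of that constraint is continuous and nonincreasing in $\alpha$, so $F_l>\rho$. □

### A.5 Proof of Theorem 3

**Two tools.** If $X_1,\dots,X_N$ are centered and uncorrelated, then
$$\mathbb E\max_{k\le N}(X_1+\dots+X_k)^2\le\gamma_N^2\sum_i\mathbb EX_i^2 . \tag{6}$$
We recall the factorization argument [4,6]. Let $\chi_i=4^{-i}\binom{2i}i$ be the Taylor coefficients of $(1-y)^{-1/2}$, and put $Y_k=\sum_{i\le k}\chi_{k-i}X_i$. Then $\sum_{i\le k}X_i=\sum_{i\le k}\chi_{k-i}Y_i$. The square of this sum is at most $\gamma_N\sum_{i\le N}Y_i^2$, and $\mathbb E\sum_iY_i^2\le\gamma_N\sum_i\mathbb EX_i^2$. The bound on $\gamma_N$ in Sect. 6 follows from $\chi_i^2\le1/(\pi i)$.

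The second tool is the $N$-periodic discrete Hilbert kernel
$$h(r)=\frac1N\cot\frac{\pi(r+1/2)}N=\frac1{\mathrm iN}\sum_{k=1}^{N-1}\exp\frac{2\pi\mathrm ik(r+1/2)}N .$$
The two expressions show that
$$|h|\le\frac2\pi,\qquad\sum_{r=0}^{N-1}h(r)=0,\qquad\sum_{r=1}^Nh(r-i)h(r-i')=1_{\{i=i'\}}-\frac1N \tag{7}$$
for $1\le i,i'\le N$. With $y_r=(r+1/2)/N$, the average partial sum of $h$ is
$$\ell_N:=\frac1N\sum_{k=1}^N\sum_{r=0}^{k-1}h(r)=\frac1N\sum_{r=0}^{N-1}\Big(\frac12-y_r\Big)\cot(\pi y_r)=\frac{\ln N}\pi+O(1).$$
The second equality uses $\sum_rh(r)=0$. The last holds because $(\frac12-y)\cot(\pi y)-\frac1{2\pi}\big(\frac1y+\frac1{1-y}\big)$ is bounded on $(0,1)$.

**Cells and blocks.** Put
$$\varepsilon=G^{-1}u,\qquad T_k=\varepsilon_1+\dots+\varepsilon_k,\qquad R_k=S_k-T_k .$$
The $\varepsilon_j$ are centered and uncorrelated, with variances $\sigma(j/m)^2$. Each $R_k$ combines at most $2W$ of them with coefficients in $[-1,1]$. Hence $\sum_k\mathbb ER_k^2=O(m)$.

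Since $t_m$ is bounded, $D=\Omega(\Lambda\sqrt m)$. Let $\theta=D/\sqrt\Lambda$. Set $b=1$ in the unrestricted model and $b=\lceil\theta\rceil$ in the restricted model, and let $N=\lfloor m/(b\Lambda)\rfloor$.

Divide the arcs into consecutive *cells* of $b$ arcs, and the cells into consecutive *blocks* of $N$ cells. The last cell and the last block may be incomplete. In both models $\ln N\sim\pi\Lambda$ and $b=o(D)$, and there are $O(\Lambda)$ blocks, each of $o(m)$ arcs.

Fix $y<d_*$ and, within this proof, write $c_k=d_k-yD$. These numbers are positive and uniformly of order $D$.

**Upper bound.** We claim that
$$\sup\mathbb E(\xi+yD)^+\le(1+o(1))\,Dt_m^2\Psi(y). \tag{8}$$
Let arc $k$ lie in block $B$. Let $k'$ be the last arc of its cell, and let $k_B$ be the index just before $B$. In both models,
$$S_k\le S_{k'}+(b-1)\mu_+ .$$
This is trivial for $b=1$, and otherwise follows from $z\ge0$. Put
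$$c_B=\min_{j\in B}c_j-(b-1)\mu_+-2\theta=(1-o(1))\min_{j\in B}c_j .$$
Then
$$S_k-c_k\le(T_{k'}-T_{k_B}-c_B)+(T_{k_B}-\theta)+(R_{k'}-\theta).$$
Apply (2) to each term, and apply (6) to the cell sums within each block. Uniformly over the ambiguity set,
$$\mathbb E(\xi+yD)^+\le\sum_B\frac{\gamma_N^2\sum_{j\in B}\sigma(j/m)^2}{4c_B}+O\Big(\frac{\Lambda m}\theta\Big).$$
By convergence of Riemann sums, the first term is at most $(1+o(1))\Lambda^2m\Psi(y)/D$. The second is $O(\Lambda^{3/2}m/D)$. Since $Dt_m^2=\Lambda^2m/D$, this proves (8).

**Lower bound.** Suppose that $t^2\Psi'(y)<1$, where $\Psi'$ denotes the derivative. We construct a distribution in the ambiguity set and a random index $K\in\{0,\dots,m\}$ such that
$$\begin{gathered}\mathbb P(K\ne0)\sim t_m^2\Psi'(y),\qquad\mathbb E\big[u\,1_{\{K=0\}}\big]=0,\\ \mathbb E\big[(S_K-c_K)1_{\{K\ne0\}}\big]\ge(1-o(1))\,Dt_m^2\Psi(y).\end{gathered} \tag{9}$$
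As in Narayanan [12], we rotate a harmonic profile over cells and then repair the covariance. The exact orthogonality in (7) lets us do this without losing a constant factor.

For each complete block $B$, put
$$s_B=\min_{j\in B}\sigma(j/m),\qquad\bar c_B=\max_{j\in B}c_j,\qquad\nu_B=\frac{2\bar c_B}\Lambda,\qquad p_B=\frac{Nb\,s_B^2}{\nu_B^2}.$$
Then $\sum_Bp_B\sim t_m^2\Psi'(y)$, which is less than one for large $m$.

Select at most one block, choosing $B$ with probability $p_B$. If no block is selected, set $v=0$ and $K=0$. If $B$ is selected, draw $r$ uniformly from $\{1,\dots,N\}$. Set $v_j=\nu_Bh(r-i)/b$ for the arcs $j$ in the $i$th cell of $B$, and $v_j=0$ outside $B$. Let $K$ be the last arc of the $r$th cell of $B$.

By (7), $v$ is centered and its covariance matrix is block diagonal. On $B$ it equals $s_B^2(P_1-P_0)$. Here $P_1$ is the orthogonal projection onto vectors that are constant on cells, and $P_0$ is the orthogonal projection onto constant vectors.

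Form $\varepsilon$ by adding to $v$ the following centered terms, independent of one another and of $(v,K)$.

– On each cell of a complete block $B$, add $s_B\sqrt b\,(e_U-\mathbf 1/b)$, where $U$ is uniform on the cell. These terms contribute covariance $s_B^2(I-P_1)$ on $B$.

– On each complete block $B$, add $\pm s_B\mathbf 1/\sqrt{Nb}$ with a fair sign. This contributes $s_B^2P_0$.

– On each arc whose variance is still below $\sigma(j/m)^2$, add a two-point variable with the missing variance and lower value $-\eta/2$, where $\eta=\mu_-/(2W+1)$.

Then $u=G\varepsilon$ has mean $0$ and covariance $\Sigma$. In the restricted model $b\to\infty$, and the first two kinds of terms are at least $-s_B/\sqrt b$. Also $|v_j|=O(D/(\Lambda b))=O(\Lambda^{-1/2})$. Hence $\varepsilon\ge-\eta\mathbf 1$ for large $m$. The row sums of $G$ are at most $2W+1$, so $z=\mu+u\ge0$.

The first two assertions of (9) are now clear. Since $\ell_N\sim\Lambda$,
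$$\mathbb E\big[(T_K-c_K)1_{\{K\ne0\}}\big]\ge\sum_Bp_B(\nu_B\ell_N-\bar c_B)\sim\sum_Bp_B\bar c_B\sim Dt_m^2\Psi(y).$$
By the Cauchy–Schwarz inequality,
$$\big|\mathbb E[R_K1_{\{K\ne0\}}]\big|\le\Big(\mathbb P(K\ne0)\sum_k\mathbb ER_k^2\Big)^{1/2}=O(t_m\sqrt m)=O(Dt_m^2/\Lambda).$$
This proves (9).

**The three regimes.** Let $\varphi(y)=t^2\Psi(y)-y$. Then (9) is available whenever $\varphi'(y)<0$.

i) Fix $y\in(0,d_*)$ and let $\alpha=\sup\mathbb E(\xi+yD)^+$. By (8), $\alpha\le yD$ for large $m$. Hence (1) gives $\varrho\le\alpha\le(1+o(1))Dt_m^2\Psi(y)$, and we let $y\downarrow0$. The matching lower bound follows from (1) and from (9) with $y=0$.

ii) The function $\varphi$ is strictly convex, positive at $0$, and negative somewhere in $(0,d_*)$. Its first root $y_0$ therefore satisfies $\varphi'(y_0)<0$. For $y$ slightly above $y_0$, (1) and (8) give $\varrho\le yD$ for large $m$. For $0<y<y_0$, we have $\varphi(y)>0$ and $\varphi'(y)<0$, so (1) and (9) give $\varrho>yD$ for large $m$.

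iii) On $(0,d_*)$ we have $\varphi\ge(t^2-t_*^2)\Psi(0)$, and on $(-\infty,0]$ we have $\varphi\ge\min\{1,t^2\Psi(-1)\}$. Thus $\inf\varphi>0$.

Take $y$ with $\varphi'(y)<0$, which exists because $\varphi'\to-1$ at $-\infty$. Under the distribution in (9), bound $\xi$ below by piece $K$ when $K\ne0$, and by a fixed piece of smallest slack when $K=0$. This gives
$$\liminf\frac{\mathbb E\xi}D\ge t^2\Psi(y)-y-\big(1-t^2\Psi'(y)\big)(d_*-y)=\varphi(y)+\varphi'(y)(d_*-y).$$
Let $y$ increase to $\sup\{y<d_*\mid\varphi'(y)<0\}$. Then either $\varphi'(y)\to0$, or $y\to d_*$ while $-1<\varphi'(y)<0$. In both cases the last term tends to zero. The right side is therefore positive for some fixed $y$. □

### A.6 Proof of Theorem 4

**Preliminaries.** For either model, let $\alpha=\sup\mathbb E\max_{k\ge1}(S_k-d_k/2)^+$. If $\alpha\le\delta/2$, then $\varrho\le\alpha$ by (1). Otherwise $\delta<2\alpha$. In both cases,
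$$\min\{\varrho,\delta\}\le2\sup\mathbb E\max_{k\ge1}(S_k-d_k/2)^+. \tag{10}$$

We need two operations on nonnegative uncorrelated variables.

*Raising variances.* Replace $z_j$ by $z_jB_j/\theta_j$, where the $B_j$ are Bernoulli variables with means $\theta_j\in(0,1]$, independent of one another and of $z$. This preserves nonnegativity, the means and the zero correlations, and it divides $\mathbb Ez_j^2$ by $\theta_j$. Any larger variances can thus be reached. By Jensen's inequality, expectations of convex functions do not decrease.

*Splitting an arc.* Let $Z\ge0$ have mean $M=\sum_{j\in X}\mu_j$ and variance $\kappa M$, and put $w=(\mu_j/M)_{j\in X}$. Using independent randomness, replace $Z$ by the vector $Zw$ with probability $M/(M+\kappa)$. Otherwise replace it by $Ze_U$, where $U$ has distribution $w$. The result is nonnegative, sums to $Z$, and has conditional mean $Zw$. Its second moment matrix is $M^2ww'+\kappa M\operatorname{diag}(w)$, so its covariance matrix is $\kappa\operatorname{diag}(\mu_j)_{j\in X}$. Arcs split independently remain uncorrelated with one another.

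**First lower bound.** We show that $\rho_+\ge\alpha:=\min\{\rho_{\mathcal K},\delta\}$. We may assume that $\mathcal K=\{k_1<k_2<\cdots\}$ is nonempty, so that $\alpha>0$.

Merge the arcs between consecutive members of $\mathcal K\cup\{0\}$. By the selection rule, the merged means satisfy
$$M_1\ge2d_{k_1}\ge2\alpha,\qquad M_i\ge2\max\{d_{k_{i-1}},d_{k_i}\}\quad(i\ge2).$$
Multiply the merged covariance matrix by $s^2$. The value $\Phi(\alpha)$ of the merged route is continuous in $s$. It equals $-\alpha$ at $s=0$ and is nonnegative at $s=1$, so it vanishes for some $s\in(0,1]$.

For this $s$, the index is $\alpha$ by (5), and the worst-case scenarios are nonnegative by Theorem 2. Raise the variances of this distribution to $\kappa M_i$ and split the merged arcs. Give the remaining arcs independent nonnegative times with the required moments. The resulting distribution belongs to $\mathbb F_+$ and still satisfies (5). Hence $\rho_+\ge\alpha$.

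**Second lower bound.** For every diagonal $\Sigma$, we show that
$$\rho_+\ge\tfrac3{32}\min\{H,\delta\}. \tag{11}$$
Let $s=\min\{1,\delta/H\}$ and $p_j=s\sigma_j^2/(4\hat d_j^2)$. Then
$$2\hat d_jp_j\le\mu_j/2,\qquad\sum_j2\hat d_jp_j=sH/2\le\delta/2,\qquad\sum_jp_j\le1/4 .$$
Take independent Bernoulli variables $B_j$ with means $p_j$, and put $u_j=2\hat d_j(B_j-p_j)$. The travel times are nonnegative, and their variances are at most $\sigma_j^2$.

With probability at least $3p_j/4$, only $B_j$ equals one. On this event, a node $k\ge j$ with $d_k=\underline d_j$ gives
$$\xi\ge2\hat d_j-\delta/2-\underline d_j\ge\hat d_j/2 .$$
Hence $\mathbb E\xi^+\ge\frac38\sum_jp_j\hat d_j=\frac3{32}sH$. Raising the variances and applying (1) proves (11).

The two lower bounds give $\min\{\rho_{\mathcal K}+H,\delta\}\le(1+\frac{32}3)\min\{\rho_+,\delta\}$. This implies the first inequality of the theorem.

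**Upper bound.** We may assume that $\rho_{\mathcal K}\le\delta$. By the selection rule, every $k\ge1$ has a partner $i(k)\in\mathcal K\cup\{0\}$ such that $|x_k-x_{i(k)}|<2d_k$, and either $i(k)=0$ or $d_{i(k)}\le d_k$. Therefore
$$(S_k-d_k/2)^+\le\max_{i\in\mathcal K}(S_i-d_i/4)^++Y_k,\qquad Y_k=(S_k-S_{i(k)}-d_k/4)^+,$$
where an empty maximum is zero.

To bound the first term, apply Lemma 1 to the merged route with $c_0=\rho_{\mathcal K}$. Use the notation of the lemma for that route, with its pieces labeled by $\mathcal K\cup\{0\}$. By (3), $\omega\le2\rho_{\mathcal K}$ and
$$a_i'Aa_i=(g_i-g_0)'A(g_i-g_0)\le\big(\sqrt{2d_i}+\sqrt{2\rho_{\mathcal K}}\big)^2\le8d_i .$$
Thus $(S_i-d_i/4)^+\le S_i^2/d_i\le8u'A^{-1}u$. The expectation of the first term is at most $8\omega\le16\rho_{\mathcal K}$.

Return to the original route, with a distribution in $\mathbb F_+$. For each $\lambda\in\{2^r\mid r\in\mathbb Z\}$, let *class $\lambda$* consist of the nodes $k$ with $\lambda\le d_k<2\lambda$. The set $P_\lambda=\{j\mid\underline d_j<2\lambda\}$ is an initial segment of the arcs. For $k$ in class $\lambda$, it contains all arcs up to $\max\{k,i(k)\}$.

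For all classes with $2\lambda\le\kappa$ together, we have $Y_k\le\sum_{j:\,\underline d_j<\kappa}|u_j|$. Each of these arcs satisfies $\mathbb E|u_j|\le2\mu_j=2\sigma_j^2/\hat d_j$. These classes therefore contribute at most $2H$.

Now fix $\lambda$ with $2\lambda>\kappa$. Starting from single arcs, merge adjacent cells of $P_\lambda$ whenever their combined mean is at most $\lambda/16$. At the end, each cell is a single arc or has mean at most $\lambda/16$. Any two adjacent cells have combined mean above $\lambda/16$.

For $k$ in class $\lambda$, round $k$ up to a cell boundary $k'$, and round $i(k)$ down to a cell boundary $i'$. Nonnegativity gives
$$S_k-S_{i(k)}\le S_{k'}-S_{i'}+\lambda/8 .$$
Since $|x_{k'}-x_{i'}|<4\lambda+\lambda/8=66\lambda/16$, fewer than $132$ cells lie between $i'$ and $k'$. By (2) and the Cauchy–Schwarz inequality,
$$Y_k\le\frac2\lambda(S_{k'}-S_{i'})^2\le\frac{264}\lambda\sum_{\text{cells }X}\Big(\sum_{j\in X}u_j\Big)^2 .$$
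The right side does not depend on $k$, and its expectation is $264\sum_{j\in P_\lambda}\sigma_j^2/\lambda$. Arc $j$ occurs only when $2\lambda>\hat d_j$, and the reciprocals of these $\lambda$ sum to at most $4/\hat d_j$. These classes contribute at most $1056H$.

By (10), $\min\{\rho_+,\delta\}\le32\rho_{\mathcal K}+2116H$. This implies the second inequality of the theorem. □

### A.7 Proof of Theorem 5

i) Here $\hat d_j=\underline d_j$. For $k$ in class $\lambda$, (2) gives $(S_k-d_k/2)^+\le S_k^2/(2\lambda)$. By (6),
$$\sup_{\mathbb F}\mathbb E\max_{k\ge1}(S_k-d_k/2)^+\le\sum_\lambda\frac{\gamma_m^2}{2\lambda}\sum_{j\in P_\lambda}\sigma_j^2\le2\gamma_m^2H .$$
Now (10) and (11) yield
$$\min\{\rho,\delta\}\le4\gamma_m^2\min\{H,\delta\}\le\tfrac{128}3\gamma_m^2\min\{\rho_+,\delta\}.$$

For sharpness, take $\mu_j=\sigma_j=1$ and $d_j=m$ for all $j$. Then $\mathcal K=\emptyset$ and $H=1$. Theorems 3 and 4 give
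$$\rho\sim\frac{\ln^2m}{4\pi^2},\qquad\rho_+=\Theta(1). \tag{12}$$

ii) Let $n=m+1$. The origin is $v_m$, the customers are $v_{m-1},\dots,v_1$, and the destination is $v_0$. The earliest time at $v_k$ is $m-k$. Only the destination has a deadline, equal to $2m$, and the cost budget is not binding. The arcs are uncorrelated and are the following.

– The arcs $(v_k,v_{k-1})$, for $1\le k\le m$, have mean and variance $1$.

– The arc $(v_m,v_1)$ and the arcs $(v_k,v_{k+1})$, for $1\le k\le m-2$, have mean and variance $m^{-4}$.

– The arc $(v_{m-1},v_0)$ has mean $m/2$ and variance $V=m\ln^2m/50$.

There are exactly two Hamiltonian paths from the origin to the destination. The one that visits the customers in decreasing order satisfies (12).

On the other path, $m/2\le\delta\le m/2+1$. By (2),
$$\mathbb E\max_{k\ge1}(S_k-d_k/2)^+\le\mathbb E(u_1-m/4)^++\sum_{j\ge2}\mathbb E|u_j|\le\frac Vm+\frac1m .$$
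This is below $\delta/2$ for large $m$, so the argument preceding (10) gives $\rho\le\ln^2m/50+1/m$. Both unrestricted indices are below the window width $m$ of the destination. Since $50>4\pi^2$, Proposition 1 shows that Problem (10) of [17], and hence its reformulation (11), selects the second path for large $m$.

On that path $\hat d_1\le m$ for large $m$, so $H\ge V/m$. Inequality (11) of A.6 gives $\rho_+=\Omega(\ln^2m)$, whereas the first path has $\rho_+=\Theta(1)$. □
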